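\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{\bf Oracle Complexity of One-Pass Bi-level Robust\\ Feature Learning under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Balasubramanian and Ghadimi learn features that resist covariate shift by minimizing a mean-semideviation of the squared loss, subject to a least-squares last layer. Their adversary may also reweight the labels. We determine how much of their guarantee can survive when only the covariates shift. We assume bounded labels, black-box features with bounded values and Jacobians, a nondegenerate smooth objective, a convex feasible set of arbitrary dimension, and access to repeated labels. For the semideviation of order two, reaching squared stationarity residual $\epsilon$ takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ oracle calls among randomized algorithms that evaluate the features of each covariate a bounded number of times. Order two is critical. For orders $p>2$ the complexity is $\Theta(\epsilon^{-2})$. For $1<p<2$, with a $(p-1)$-H\"older gradient, the one-pass complexity is $\epsilon^{-(p+2)/(2p-2)}$ up to logarithms. At order two, every algorithm of polynomial cost must also be allowed $\Omega(1/(\epsilon\log(1/\epsilon)))$ labels at a single covariate. The main step is a chain construction in which the cost of estimating a conditional risk is paid again at every link.
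\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the bi-level feature learning problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Phi(x):=\Psi(x,\beta^*(x))\qquad\text{s.t.}\qquad \beta^*(x)=\argmin_\beta g(x,\beta),
\end{equation}
where $X$ is closed and convex. A network with parameters $x$ maps a covariate $Z$ to features $\phi(x;Z)$, and the last layer $\beta$ predicts a label $Y$. For an order $p>1$ and a weight $\lambda\in(0,1]$, we set
\begin{equation}\label{eq:risk}
\ell=(Y-\langle\beta,\phi(x;Z)\rangle)^2,\quad r=\E[\ell\mid Z],\quad g=\E[\ell],\quad
\Psi=g+\lambda\big(\E[(r-g)_+^p]\big)^{1/p}.
\end{equation}
We ask how many oracle calls are needed to find an approximately stationary point. As in \cite{source}, the accuracy $\epsilon$ always refers to a \emph{squared} norm.

\medskip\noindent\textbf{Motivation.}
By H\"older's inequality, $\Psi$ is the largest expected loss over the densities $1+\zeta-\E[\zeta]$ with $\zeta=\zeta(Z)\ge0$ and $\|\zeta\|_{p/(p-1)}\le\lambda$; see \cite[Chapter 6]{shapiro}. These densities change the law of $Z$ and preserve that of $Y$ given $Z$. They are therefore covariate shifts.

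Chen, Balasubramanian and Ghadimi \cite{source} introduced nested compositional bi-level optimization with such shifts in mind. Their method \texttt{BiLiNASA} is online, uses no mini-batches, and makes $O(\epsilon^{-2}\log(1/\epsilon))$ calls. Their objective is \eqref{eq:risk} with $p=2$ and with $\ell$ in place of $r$, which allows $\zeta$ to depend on $Y$. This \emph{joint} objective is an upper bound on $\Psi$, but it has different solutions. In Appendix~\ref{sec:example}, a predictor that is optimal under every covariate shift is not even stationary for it. One would thus like to extend their result to \eqref{eq:problem}, and to remove the logarithm while doing so. We show that the rate can be kept, that the logarithm cannot be removed by an online method, and that large batches of labels are unavoidable.

\medskip\noindent\textbf{Bias sources.}
The three biases treated in \cite{source} come from the composition, the lower-level solution and the inverse Hessian. Each concerns a quantity shared by all samples, so it can be averaged away. The gradient of \eqref{eq:risk} contains a fourth quantity, the weight $(r-g)_+^{p-1}$, which differs from one covariate to the next. Showing that one gradient is expensive to estimate does not give a lower bound for optimization, because an algorithm could share that expense among its iterations. Our main task is to exclude such sharing.

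\medskip\noindent\textbf{Related Works.}
Duchi, Hashimoto and Namkoong \cite{duchi} studied the difference between joint and covariate-only robustness, as well as the use of repeated labels. The upper level of \eqref{eq:problem} is a conditional stochastic optimization problem \cite{hu20}, for which multilevel Monte Carlo is the standard tool \cite{blanchet,hu21}. For smooth two-stage problems, \cite{sen} estimates a gradient to root mean squared error $\delta$ with $O(\delta^{-2}\log^2(1/\delta))$ samples, and with $O(\delta^{-2})$ samples if the Hessians are H\"older. The second derivative of $t_+^2$ jumps, so at $p=2$ this technique leads to $O(\epsilon^{-2}\log^2(1/\epsilon))$ calls.

Adaptive inner sampling is used in \cite{giles}. The recent paper \cite{curvature} proves upper and lower bounds for adaptively estimating one nested expectation, using mixtures of signed dyadic drifts for the lower bounds. Our Lemmas~\ref{lem:weight} and \ref{lem:prior} are estimation statements of this kind. We prove them in the form we need and do not count them among our contributions.

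The classical lower bound for stochastic nonconvex optimization is $\Omega(\epsilon^{-2})$ \cite{arjevani}, and unconditional nesting does not raise this rate \cite{bgn,jiang}. Recent bi-level lower bounds concern condition numbers and first-order oracles \cite{cjz,pan}. We use the zero-chain idea of \cite{carmon} and the smoothed progress indicator of \cite{arjevani}. Chains with densely and weakly hidden links also appear for finite sums; see \cite[Appendix F.2]{zhou} and its references. Theorem~\ref{thm:batch} uses the moment matching method in the form given by \cite{cailow}.

Under the assumptions of Section~\ref{sec:prelim} (bounded data, nondegeneracy, a smooth objective, black-box features and repeated labels), we prove the following dimension-free results.
\begin{itemize}
\item For $p=2$, an algorithm that evaluates each covariate at most $K$ times needs $\Omega(\epsilon^{-2}(1+K^{-1}\log(1/\epsilon)))$ calls. One pass and $O(\epsilon^{-2}\log(1/\epsilon))$ calls suffice.
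\item For $p>2$ the complexity is $\Theta(\epsilon^{-2})$. For $1<p<2$, where the gradient is assumed $(p-1)$-H\"older, the optimal one-pass exponent is $(p+2)/(2p-2)>2$.
\item For $p=2$, any number of passes and at most $m$ labels per covariate, the cost is exponential in $1/(m\epsilon)$. No finite cost suffices if $m$ is below a constant times $\epsilon^{-1/2}$.
\end{itemize}
Section~\ref{sec:prelim} describes the model and the algorithm. Section~\ref{sec:main} states and proves the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Method & Shift & Order & Upper bound & One-pass lower bound\\\hline
\texttt{BiLiNASA} \cite{source} & joint & $p=2$ & $\epsilon^{-2}\log(1/\epsilon)$ & --\\\hline
Technique of \cite{hu21,sen} & covariate & $p=2$ & $\epsilon^{-2}\log^2(1/\epsilon)$ & --\\\hline
Theorem~\ref{thm:main}(a) & covariate & $p=2$ & $\epsilon^{-2}\log(1/\epsilon)$ & matching\\\hline
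Theorem~\ref{thm:main}(b) & covariate & $p>2$ & $\epsilon^{-2}$ & matching\\\hline
Theorem~\ref{thm:main}(c) & covariate & $1<p<2$ & $\epsilon^{-(p+2)/(2p-2)}$ & matching up to logarithms\\\hline
\end{tabular}
\caption{Oracle calls, up to constants. The first row is under the assumptions of \cite{source}, and the others are under those of Section~\ref{sec:prelim}.}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}
Put $\nu=\min\{1,p-1\}$, and let $S(x)=\E[(r-g)_+^p]$ at $\beta=\beta^*(x)$. Matrix norms are operator norms. A single constant $B\ge1$ describes the problem class, and the dimensions are arbitrary.

\begin{assumption}\label{as:data}
On a neighborhood of $X$, the features are continuously differentiable in $x$ and $|Y|,\|\phi\|,\|\nabla_x\phi\|\le B$. On $X$, we have $\E[\phi\phi^\top]\succeq I/B$ and $S\ge1/B$.
\end{assumption}
\begin{assumption}\label{as:smooth}
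For all $x,x'\in X$, $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le B\|x-x'\|^\nu$.
\end{assumption}
\begin{assumption}\label{as:oracle}
The algorithm knows $p,\lambda,B,X$ and refers to i.i.d.\ covariates $Z_1,Z_2,\dots$ by their indices only. An \emph{evaluation call} $(i,x)$, with $x\in X$, returns $\phi(x;Z_i)$ and $\nabla_x\phi(x;Z_i)$. A \emph{label call} $i$ returns a new independent draw of $Y$ given $Z_i$.
\end{assumption}

The exponent $\nu$ is the H\"older exponent of $t_+^{p-1}$, so $\nabla\Phi$ is Lipschitz when $p\ge2$. As in \cite{source}, individual samples need not have uniformly Lipschitz gradients.

An algorithm is \emph{$K$-pass} if it makes at most $K$ evaluation calls for each index. It may be randomized, interleave its calls freely, and request more labels for old covariates. Methods that use fresh samples at each point, as in \cite{source}, have $K=1$. Two-point variance reduction has $K=2$. We measure stationarity by
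\[
\res(x)=\operatorname{dist}\big(0,\nabla\Phi(x)+\mathcal N_X(x)\big),
\]
where $\mathcal N_X$ is the normal cone. An algorithm is \emph{$\epsilon$-accurate} if it halts almost surely and its output $\hat x\in X$ satisfies $\E[\res(\hat x)^2]\le\epsilon$ on every instance. Let $\Q_K(\epsilon)$ be the infimum, over $\epsilon$-accurate $K$-pass algorithms, of the worst-case expected number of calls. Positive constants $c,C$ depend only on $p,\lambda,B$.

Fix $x$, let $\nabla$ act on $(x,\beta)$, and define
\[
G(\beta,a)=(G_0,G_1,G_2)=\E\big[(r-a)_+^{p-1}\,(1,\ r-a,\ \nabla r)\big].
\]
At $\beta=\beta^*(x)$ and $a=g(x,\beta^*(x))$ we have $G_1=S$, and the chain rule gives
\begin{equation}\label{eq:grad}
\nabla\Psi=\nabla g+\lambda G_1^{1/p-1}(G_2-G_0\nabla g),\qquad
\nabla\Phi=\nabla_x\Psi-\nabla^2_{x\beta}g\,\big(2\E[\phi\phi^\top]\big)^{-1}\nabla_\beta\Psi .
\end{equation}
Moreover $\|\beta^*\|\le B^3$. On this ball, $\ell$, $\nabla\ell$ and $\nabla^2_{x\beta}\ell$ are bounded and Lipschitz in $\beta$, with constants depending only on $B$. Let $\bar\ell$ be the bound on $\ell$.

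Algorithm~\ref{alg:weight} estimates the weight of one covariate. For $p\ne2$ it is the antithetic multilevel estimator \cite{blanchet}. For $p=2$ it uses Wald's sequential test to find the scale at which the mean becomes visibly positive. Algorithm~\ref{alg:grad} assembles the hypergradient.

\begin{algorithm}[ht]
\caption{Weight estimation}\label{alg:weight}
\textbf{Input:} $\delta\in(0,1/2]$ and i.i.d.\ samples $\xi\in[-1,1]$ with unknown mean $\theta$.

Start from $W=0$. Independently for each level $j$, with probability $q_j$, compute $\Delta_j$ from fresh samples and add $\Delta_j/q_j$ to $W$. Return $W$.
\begin{itemize}
\item If $p\ne2$, put $f(t)=t_+^{p-1}$, $\alpha=\min\{p-1,2\}$ and $q_j=2^{-j(1+\alpha)/2}$ for $0\le j\le J=\lceil\frac2\nu\log_2\frac1\delta\rceil$. Set $\Delta_0=f(\xi)$ and $\Delta_j=f(\frac{\xi'+\xi''}2)-\frac{f(\xi')+f(\xi'')}2$, where $\xi',\xi''$ are independent means of $2^{j-1}$ samples.
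\item If $p=2$, put $q_j=4^{-j}$ for $1\le j\le J=\lceil\log_2\frac1\delta\rceil$, and $H=\lceil\sqrt J\rceil$. Test $j$ runs a $\pm1$ walk from $0$. Each step uses one sample and has conditional mean $(\xi-2^{-j})/2$. The test returns $I_j=0$ on hitting $-2^j$ and $I_j=1$ on hitting $H2^j$. With $I_0=0$, set $\Delta_j=(I_j-I_{j-1})\bar\xi$, using two new tests and the mean $\bar\xi$ of $4^j$ further samples.
\end{itemize}
\end{algorithm}

The second moment and the cost of $W$ will be of order
\[
(\mathsf v,\mathsf c)=(1,1)\ \text{ if }p>2,\qquad (1,\log(1/\delta))\ \text{ if }p=2,\qquad(\delta^{1-1/\nu},\delta^{1-1/\nu})\ \text{ if }p<2.
\]

\begin{algorithm}[ht]
\caption{Hypergradient estimation}\label{alg:grad}
\textbf{Input:} $x\in X$ and $\delta\in(0,1/2]$. Put $n=\lceil\delta^{-2/\nu}\rceil$. Every step uses fresh covariates.
\begin{enumerate}
\item Obtain $\hat\beta$ by $n$ steps of projected stochastic gradient descent (SGD) on $g(x,\cdot)$ over $\|\beta\|\le B^3$.
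\item Average $(\ell,\nabla\ell)$ at $(x,\hat\beta)$ over $n$ samples to obtain $(\hat g,\widehat{\nabla g})$.
\item For each of $\lceil\mathsf v/\delta^2\rceil$ covariates, run Algorithm~\ref{alg:weight} on $\xi=(\ell-\hat g)/\bar\ell$. With one more label, form $\bar\ell^{\,p-1}W\,(1,\ell-\hat g,\nabla\ell)$. Let $\hat G$ be the average, projected onto $\{\|G\|\le C,\ G_1\ge1/B\}$, where $C$ bounds the true $\|G\|$.
\item Substitute these estimates in \eqref{eq:grad} to obtain an estimate $(e_x,e_\beta)$ of $\nabla\Psi$.
\item Obtain $\hat y$ by $n$ steps of projected SGD on $y\mapsto\E[\langle y,\phi\rangle^2]-\langle y,e_\beta\rangle$ over $\|y\|\le B\|e_\beta\|$.
\item Return $e_x$ minus the average of $\nabla^2_{x\beta}\ell(x,\hat\beta)\,\hat y$ over $n$ samples.
\end{enumerate}
\end{algorithm}

The outer iteration is
\begin{equation}\label{eq:outer}
x_{k+1}=\Pi_X(x_k-\tau d_k),\qquad B\tau^\nu=\delta^{1-\nu}/4,
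\end{equation}
where $d_k$ is the output of Algorithm~\ref{alg:grad} at $x_k$. We run $\lceil1/(\tau\delta^2)\rceil$ steps and return one of the new iterates uniformly at random. The method is one-pass and inverts no matrix.

\section{Main Results}\label{sec:main}
In both theorems, Assumptions~\ref{as:data}--\ref{as:oracle} define the problem class, $B\ge B_0(p)$ for a suitable constant $B_0(p)$, and $\epsilon\le\epsilon_0(p,\lambda,B)$.

\begin{theorem}\label{thm:main}
The complexity of \eqref{eq:problem} satisfies the following bounds.
\begin{itemize}
\item[(a)] If $p=2$, then for every $1\le K\le\infty$,
\[
c\,\epsilon^{-2}\Big(1+\frac{\log(1/\epsilon)}K\Big)\le\Q_K(\epsilon)\le C\epsilon^{-2}\log(1/\epsilon).
\]
\item[(b)] If $p>2$, then $c\,\epsilon^{-2}\le\Q_K(\epsilon)\le C\epsilon^{-2}$ for every $1\le K\le\infty$.
\item[(c)] If $1<p<2$, then $\epsilon^{-\frac{p+2}{2p-2}}\log^{-C}(1/\epsilon)\le\Q_1(\epsilon)\le C\epsilon^{-\frac{p+2}{2p-2}}$.
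\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:batch}
Let $p=2$. Consider algorithms with any number of passes that request at most $m$ labels per covariate. If $m\le c\,\epsilon^{-1/2}$, none is $\epsilon$-accurate. For every $m$, an $\epsilon$-accurate one makes at least $c\exp(c/(m\epsilon))$ expected calls on some instance.
\end{theorem}

\noindent\textbf{Sample complexity.}
The measure in \cite{source} is $V=\|z-x\|^2+\|d-\nabla\Phi(x)\|^2$, where $z=\Pi_X(x-\tau d)$ and $\tau$ is fixed. For $p\ge2$ we have $\res(z)\le(B+1/\tau)\|z-x\|+\|d-\nabla\Phi(x)\|$, so our lower bounds apply to $V$ as well.

By Theorem~\ref{thm:batch}, polynomial cost requires $m=\Omega(1/(\epsilon\log(1/\epsilon)))$. This is sharp up to the logarithm. Indeed, the antithetic branch of Algorithm~\ref{alg:weight} can also be run at $p=2$. It then uses $O(1/\epsilon)$ labels per covariate and has $\mathsf v=\mathsf c=\log(1/\delta)$, which gives $O(\epsilon^{-2}\log^2(1/\epsilon))$ calls.

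\medskip\noindent\textbf{Origin of the $\log$ factor.}
The logarithm in \cite{source} comes from a Neumann series, while the one in Theorem~\ref{thm:main}(a) comes from the conditional risk. The joint problem is the case of \eqref{eq:problem} in which $(Z,Y)$ is treated as the covariate. Its weights are observed exactly, so under our assumptions the proof below gives $O(\epsilon^{-2})$ for it at $p=2$. Restricting the adversary to covariate shifts thus makes one-pass optimization strictly harder. The lower level plays no part in this, since it is the same scalar quadratic in all our hard instances. For Theorem~\ref{thm:main}, these instances take $X$ to be a product of balls, of total dimension polynomial in $1/\epsilon$.

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:weight}
Algorithm~\ref{alg:weight} satisfies $|\E[W]-\theta_+^{p-1}|\le C\delta$ and $\E[W^2]\le C\mathsf v$. It uses at most $C\mathsf c$ samples in expectation.
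\end{lemma}
\begin{proof}
By independence, $\E[W]=\sum_j\E[\Delta_j]$ and $\operatorname{Var}W\le\sum_j\E[\Delta_j^2]/q_j$.

Let $p\ne2$. The mean telescopes to the expectation of $f$ at an average of $2^J$ samples, so the bias is at most $C2^{-J\nu/2}\le C\delta$. We have $|\Delta_j|\le C|\xi'-\xi''|^\alpha$ with $\alpha\le2$. The fourth moment bound for averages gives $\E[\Delta_j^2]\le C2^{-j\alpha}$. The variance and the cost are therefore both at most $C\sum_{j\le J}2^{j(1-\alpha)/2}$, as required.

Let $p=2$. We use three facts about a $\pm1$ walk with mean step $\mu$. It ever moves $a$ units against its drift with probability $(\frac{1-|\mu|}{1+|\mu|})^a\le e^{-2|\mu|a}$. It moves $a$ units along its drift in expected time $a/|\mu|$. It reaches an end of an interval of length $a$ in expected time at most $a^2$. Put $y_j=2^j\theta$. Test $j$ has drift $2^{-j}(y_j-1)/2$, so
\begin{equation}\label{eq:test}
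\Prob(I_j=1)\le e^{-H(1-y_j)}\quad(y_j<1),\qquad \Prob(I_j=0)\le e^{1-y_j}\quad(y_j>1).
\end{equation}
Since $\E[W]=\theta\,\Prob(I_J=1)$, the bias is at most $2^{-J}$.

Next, $4^j\E[\Delta_j^2]\le(1+y_j^2)\Prob(I_j\ne I_{j-1})$. This is at most $5$ for $j=1$. For $j\ge2$, \eqref{eq:test} bounds it by $Ce^{-H/2}$ if $y_j\le1/2$, and by $2(1+y_j^2)e^{1-y_j/2}$ otherwise. Since $Je^{-H/2}\le C$ and $y_j$ doubles with $j$, these bounds sum to at most $C$.

Finally, $4^{-j}$ times the expected length of test $j$ is at most $4$ if $y_j\le1/2$, and at most $4H/y_j$ if $y_j\ge2$. It is at most $(H+1)^2$ for the remaining levels, of which there are at most two. The total cost is at most $C(J+H^2)\le CJ$.
\end{proof}

\begin{lemma}\label{lem:grad}
The output $d$ of Algorithm~\ref{alg:grad} satisfies $\E\|d-\nabla\Phi(x)\|^2\le C\delta^2$. Its expected number of calls is at most $C(\delta^{-2/\nu}+\mathsf v\mathsf c\,\delta^{-2})$.
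\end{lemma}
\begin{proof}
Consider a $\mu$-strongly convex function on a closed convex set, with unbiased stochastic gradients bounded by $L$. Projected SGD with steps $1/(\mu t)$ has mean squared distance at most $4L^2/(\mu^2n)$ from the minimizer at iterate $n$ \cite[Lemma 1]{rss}. Hence $\hat\beta$, $\hat g$ and $\widehat{\nabla g}$ have mean squared error at most $C/n$ relative to their values at $\beta^*$.

The map $G$ is $\nu$-H\"older on the bounded set in use. By Jensen's inequality, $G(\hat\beta,\hat g)$ has mean squared error at most $Cn^{-\nu}\le C\delta^2$. Given the covariate, the extra label in Step 3 is independent of $W$. By Lemma~\ref{lem:weight}, the average in that step estimates $G(\hat\beta,\hat g)$ with bias $O(\delta)$ and variance $O(\delta^2)$.

The projection does not increase the distance to the true $G$, and the first formula in \eqref{eq:grad} is bounded and Lipschitz on the set projected onto. Thus $(e_x,e_\beta)$ is bounded and has mean squared error $O(\delta^2)$. Steps 5 and 6 multiply this error by a constant and add $O(1/n)$. The count of calls follows from Lemma~\ref{lem:weight}.
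\end{proof}

\begin{proof}[\bf Proof of the upper bounds]
Put $a_k=\|x_{k+1}-x_k\|/\tau$ and $e_k=\|d_k-\nabla\Phi(x_k)\|$. The optimality condition of the projection in \eqref{eq:outer} and Assumption~\ref{as:smooth} give
\begin{align*}
\Phi(x_{k+1})-\Phi(x_k)&\le\tau\big(-a_k^2+a_ke_k+\tfrac14\delta^{1-\nu}a_k^{1+\nu}\big)\le\tau\big(-\tfrac12a_k^2+e_k^2+\delta^2\big),\\
\res(x_{k+1})&\le a_k+e_k+\tfrac14\delta^{1-\nu}a_k^\nu\le2a_k+e_k+\delta .
\end{align*}
Since $0\le\Phi\le C$, summation and Lemma~\ref{lem:grad} yield $\E[\res(\hat x)^2]\le C\delta^2$. There are $O(\delta^{-1-1/\nu})$ iterations. Taking $\delta=c\sqrt\epsilon$ gives the three upper bounds.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
Write $\psi(t)=t_+^p$. In the lemmas of this subsection, constants depend only on $p$. We first realize a prescribed conditional risk with a squared loss and a least-squares last layer.

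\begin{lemma}\label{lem:embed}
Let $\omega$ be a random element that determines $\theta\in[-\frac12,\frac12]$ and a $C^1$ function $h(x;\omega)$. Suppose that $\E[\theta]=0$, $\E[h(x;\omega)]=0$ and $|h|\le\frac12$ on $X$. Let $A>0$ be $C^1$ with $A^p\in[\frac14,\frac34]$ on $X$. There is an instance of \eqref{eq:problem} with
\[
4S(x)=\E[\psi(\theta+h(x;\omega))]+A(x)^p,\qquad \Phi=3+\lambda S^{1/p},\qquad \tfrac1{16}\le S\le1 .
\]
If $\nabla h$, $\nabla A$ and the $\nu$-H\"older constant of $\nabla S$ are bounded in terms of $p$, then Assumptions~\ref{as:data} and \ref{as:smooth} hold with some $B_0(p)$.
\end{lemma}
\begin{proof}
The covariate has one of four equally likely types, and a covariate of type 1 carries a copy of $\omega$. The feature is scalar. In the table, $\pm$ is a fair sign and $\eta\in\{-1,1\}$ has mean $\theta$. Both are drawn anew for each label.
\[
\begin{array}{c|cccc}
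\text{type}&1&2&3&4\\\hline
\phi&\sqrt{2+h}&\sqrt{2+A}&\sqrt{2-A}&2\sqrt3\\
Y&\pm\sqrt{1+\eta}&\pm1&\pm1&3\sqrt3\\
r\text{ at }\beta=1&3+\theta+h&3+A&3-A&3
\end{array}
\]
We have $\E[\phi^2]=\E[Y\phi]=9/2$ and $\E[Y^2]=15/2$. Thus $g=3+\frac92(\beta-1)^2$ and $\beta^*=1$, which gives the formulas. The last claim follows from $\phi\ge1$ and $\nabla\Phi=\frac\lambda pS^{1/p-1}\nabla S$.
\end{proof}

A \emph{marked prior} is a symmetric law $\pi$ on $[-\frac12,\frac12]$ together with a function $b$ such that $\E_\pi[b]=0$ and $\bar b:=\sup|b|\le1$. Its \emph{gap} is $\gamma=\E_\pi[b\psi']$. Let $\theta\sim\pi$, let $\eta_1,\eta_2,\dots$ be conditionally independent signs of mean $\theta$, and put $M_n=\E[b(\theta)\mid\eta_1,\dots,\eta_n]$. The marked prior has \emph{rate} $\I$ if
\[
\E[M_T^2]\le\I\,\E[T]\quad\text{for every bounded stopping time }T.
\]
The gap will set the size of the gradient, and the rate will limit what a label reveals about it.

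\begin{lemma}\label{lem:prior}
(i) For $0<t\le\frac12$ and $0<\bar b\le1$, the uniform law on $\{-t,t\}$ with $b(\pm t)=\pm\bar b$ has gap $p\bar bt^{p-1}/2$ and rate $2\bar b^2t^2$.

(ii) Let $p=2$, $J\ge1$ and $2^{J+1}\gamma\le1$. There is a marked prior with gap $\gamma$, with $\bar b\le2^{J+1}\gamma$, and with rate $C\gamma^2/J$.
\end{lemma}
\begin{proof}
Put $\Sigma_n=\eta_1+\dots+\eta_n$. In (i), the martingale $M_n=\bar b\tanh(\Sigma_n\artanh t)$ has increments of size at most $\frac43\bar bt$, which gives the rate.

For (ii), let $t_j=2^{-j}$ for $1\le j\le J$, and define
\[
\pi(0)=\frac12,\quad\pi(\pm t_j)=\frac1{4J},\qquad b(\pm t_j)=\frac{2\gamma}{t_j},\quad b(0)=-\frac{2\gamma}J\sum_j\frac1{t_j}.
\]
Then $\E_\pi[b]=0$ and the gap is $\gamma$. Let $\Prob_\theta$ be the law of the signs given $\theta$. Put $L_\theta=\prod_{n\le T}(1+\theta\eta_n)$ and $\bar L=\int L_\theta\,d\pi\ge\frac12$. Bayes' rule gives
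\[
M_T=\frac{\gamma}{2J\bar L}\sum_j\frac{L_{t_j}+L_{-t_j}-2}{t_j}.
\]
Let $R_n=\max\{\sqrt n,|\Sigma_1|,\dots,|\Sigma_n|\}$. Doob's inequality and Wald's identity give $\E_0[R_T^2]\le5\E_0[T]\le10\E[T]$.

We have $L_t+L_{-t}=2(1-t^2)^{T/2}\cosh(\Sigma_T\artanh t)$. Hence a summand with $t_jR_T<1$ has size at most $Ct_jR_T^2$, and these summands total at most $CR_T$. Over the other indices, $\sum2/t_j\le4R_T$. Therefore
\[
|M_T|\le\frac{C\gamma R_T}{J\bar L}+2\gamma\,\E\Big[\frac{\mathbf 1\{|\theta|R_T\ge1\}}{|\theta|}\Bigm|\eta_1,\dots,\eta_T\Big],
\]
where the fraction is zero at $\theta=0$. The first term has second moment $C\gamma^2J^{-2}\E_0[R_T^2/\bar L]\le C\gamma^2J^{-2}\E[T]$. By Jensen's inequality, the second has second moment at most
\[
\frac{\gamma^2}J\sum_j\sum_\pm t_j^{-2}\,\Prob_{\pm t_j}(R_T\ge1/t_j).
\]
At the first time $n$ with $R_n\ge1/t_j$ we have $|\Sigma_n|\le1/t_j$. The likelihood ratio of $\Prob_{\pm t_j}$ to $\Prob_0$ at that time is at most $e^{t_j|\Sigma_n|}\le e$. Thus $\Prob_{\pm t_j}(R_T\ge1/t_j)\le e\,\Prob_0(R_T\ge1/t_j)$. The inequality $\sum_jt_j^{-2}\mathbf 1\{R_T\ge1/t_j\}\le2R_T^2$ completes the proof.
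\end{proof}

We next need two deterministic chains. A path suffices for $p\ge2$. Its gradient can be of order $\sqrt N$, which is too large for the H\"older class. For $p<2$ we use a tree whose completed subtrees are switched off.

\begin{lemma}\label{lem:chain}
Let $N=2^H\ge2$. There are two constructions, the \emph{path} and the \emph{tree}, of the following objects: variables $v_k\in[-1,1]$ for $1\le k\le N'\le2N$; scales $\kappa_k\ge1$; a set of $N$ indices, called \emph{leaves}, with $\kappa_k=1$; a function $P(v)$; and $C^1$ weights $w_k:\R^{N'}\to[0,1]$ for the leaves. With derivatives taken in $z_k=\kappa_kv_k$, they satisfy:
\begin{enumerate}
\item[(a)] $0\le P\le\Lambda N$, and $\nabla P$ is $\Lambda$-Lipschitz.
\item[(b)] If $v_{N'}\le\frac34$, some $k$ has $v_k\le\frac34$ and $\partial P/\partial z_k\ge1/\Lambda$.
\item[(c)] At each point at most one weight is nonzero. Each $\nabla w_k$ is bounded by $C$ and is $C$-Lipschitz.
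\item[(d)] Let $k$ be a leaf. On $\{v:v_j<\frac14\text{ for all }j\ge k\}$, the weights $w_j$ with $j>k$ vanish. On this set, the other weights and $P_0:=P-\sum_jw_jv_j$ depend only on $v_1,\dots,v_{k-1}$.
\end{enumerate}
For the path, $\Lambda$ is an absolute constant and $\|\nabla P\|\le\Lambda\sqrt N$. For the tree, any $\Lambda\ge CH^3$ works and $\|\nabla P\|\le\Lambda$.
\end{lemma}
\begin{proof}
Fix smooth nondecreasing functions $\chi,\Gamma:\R\to[0,1]$, where $\chi$ rises from $0$ to $1$ on $[\frac14,\frac25]$ and $\Gamma$ does so on $[\frac12,\frac34]$. Write $\chi_k=\chi(v_k)$, $\Gamma_k=\Gamma(v_k)$ and $\Gamma_0=1$.

\emph{Path.} Let $N'=N$, and set
\[
P=\sum_{k=1}^N\Gamma_{k-1}(1+v_k),\qquad w_k=\Gamma_{k-1}\big(1-\chi(q_k)\big),\qquad q_k=8\sum_{j\ge k}(v_j-\tfrac14)_+^2 .
\]
The partial derivatives of $P$ are bounded, and its Hessian is tridiagonal with bounded entries. This gives (a) and the gradient bound. For (b), take the first $k$ with $v_k\le\frac34$. If $w_k\ne0$, then $\Gamma_{k-1}>0$ and $v_j<\frac12$ for all $j\ge k$, which determines $k$. The gradient of $q_k$ is $16$-Lipschitz and $\|\nabla q_k\|^2=32q_k$, while $\chi$ is constant beyond $\frac25$. This proves (c). On the set in (d), the terms of $P$ after the $k$th vanish and $w_k=\Gamma_{k-1}$. Thus $v_k$ cancels from $P_0$, and (d) follows.

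\emph{Tree.} Number the nodes of a complete binary tree of height $H$ in post-order, so that the root is $N'$. A node of height $j$ has scale $2^j$. For a leaf, let $P^k=1+v_k$. For a node $k$ of height $j\ge1$ with left child $l$ and right child $l'$, let
\begin{equation}\label{eq:tree}
P^k=(1-\chi_k)\Big[P^l+\Gamma_l\big(P^{l'}+\Gamma_{l'}2^j(1+v_k)\big)\Big]+\chi_k\Big[2^j(2j+1+v_k)\Big].
\end{equation}
Set $P=P^{N'}$. By induction, $0\le P^k\le(j+1)2^{j+1}$, the second bracket dominates the first, and $P^k$ is nondecreasing in every variable.

Let $\Omega_k$ be the product of $1-\chi$ over the strict ancestors of $k$ and of $\Gamma$ over the left siblings of $k$ and of its ancestors. Unrolling \eqref{eq:tree} writes $P$ as a sum with one term per node. The term is $\Omega_k(1+v_k)$ for a leaf, and for an inner node it is
\[
2^j\Omega_k\big[(1-\chi_k)\Gamma_l\Gamma_{l'}(1+v_k)+\chi_k(2j+1+v_k)\big].
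\]
A term of height $i$ has first and second partial derivatives in $v$ of size at most $CH2^i$. A variable of height $j$ occurs only in the subtree of its parent, or in the whole tree if it is the root. The bounds for that subtree add up to at most $CH^22^j$. Hence all first and second partial derivatives of $P$ in $z$ are at most $CH^2$ in size.

Near any point, either $\Gamma_l\equiv0$ and $P^{l'}$ drops out of \eqref{eq:tree}, or $\chi_l\equiv1$ and $P^l$ depends only on $v_l$. So $P$ locally depends on at most $2H+1$ variables. This gives (a) and the gradient bound.

For (b), we claim that if $v_k\le\frac34$, then the derivatives $\partial P^k/\partial z_i$ over the indices with $v_i\le\frac34$ sum to at least $1$. This holds for a leaf and for the second bracket in \eqref{eq:tree}. For the first bracket, use induction on $l$ if $v_l\le\frac34$. Otherwise $\Gamma_l=1$, and we use induction on $l'$ if $v_{l'}\le\frac34$. In the remaining case the derivative of the bracket in $z_k$ is $1$. Differentiating $\chi_k$ adds a nonnegative term, so the claim holds. At most $2H+1$ derivatives are nonzero, and (b) follows.

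Set $w_k=\Omega_k(1-\chi_k)$. For two leaves, let $l$ be the left child of their lowest common ancestor. One weight contains $1-\chi_l$ and the other contains $\Gamma_l$, and $(1-\chi_l)\Gamma_l=0$. Each weight has at most two factors of height $j$, whose first two derivatives in $z$ are $O(2^{-j})$. This proves (c).

Finally, consider the set in (d). For $j>k$ we have $\chi_j=0$, and the rest of the term of node $j$ contains the factor $\Gamma_{j-1}=0$. So does $w_j$ if $j$ is a leaf. Terms and weights with $j<k$, as well as $\Omega_k$, involve the variables from $k$ on only through factors $1-\chi=1$. Since $w_k=\Omega_k$, the variable $v_k$ cancels from $P_0$.
\end{proof}

\noindent\textbf{The hard instance.}
Take a chain, a marked prior with gap $\gamma>0$, an integer $d$ and a radius $\rho\le\frac12$. Put $\delta=\gamma/\sqrt d$. From now on $x_k\in\R^d$ denotes the $k$th block of $x$. For hidden vectors $u_1,\dots,u_{N'}\in\{-1,1\}^d$, set
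\[
X=\{x:\|x_k\|\le\rho\kappa_k\text{ for all }k\},\qquad v_k(x)=\frac{\langle u_k,x_k\rangle}{\rho\kappa_k\sqrt d}.
\]
The element $\omega$ consists of $\theta\sim\pi$ and one pair $(a_k,\sigma_k)\in\{1,\dots,d\}\times\{-1,1\}$ for each leaf. Given $\theta$, the pairs are independent, with
\begin{equation}\label{eq:pair}
\Prob(a_k=a,\ \sigma_k=\sigma\mid\theta)=\frac{1+\sigma u_{k,a}b(\theta)}{2d}.
\end{equation}
We apply Lemma~\ref{lem:embed} with
\[
h(x;\omega)=-\sum_{k\text{ leaf}}w_k\,\sigma_k\,x_{k,a_k},\qquad A^p=\tfrac12-\delta\rho P_0 .
\]
Each pair is uniformly distributed on its own. A single pair thus becomes informative about $u_k$ only when something is known about $b(\theta)$.

\begin{lemma}\label{lem:instance}
Let $\psi'$ be $D$-Lipschitz on $[\theta-\rho,\theta+\rho]$ for each $\theta$ in the support of $\pi$. Suppose that
\begin{equation}\label{eq:cond}
8\Lambda N\delta\rho\le1,\qquad D\rho\le c_0\delta/\Lambda,
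\end{equation}
where $c_0$ is a small absolute constant. Then the instance is well defined, $\|\nabla h\|\le C$, and $\|\nabla A\|+\|\nabla S\|\le C\delta(1+\sup\|\nabla P\|)$. The gradient $\nabla S$ is $C\delta\Lambda/\rho$-Lipschitz. Moreover,
\[
\res(x)\ge\frac{\lambda\delta}{64p\Lambda}\qquad\text{whenever }v_{N'}(x)\le\tfrac34 .
\]
\end{lemma}
\begin{proof}
The linear map $x\mapsto z$ has norm $1/\rho$. Since $w_k\ge0$, its gradient vanishes wherever it vanishes. By Lemma~\ref{lem:chain}(c), we get $|h|\le\rho$ and $\|\nabla h\|\le C$, and $\nabla h$ is $C/\rho$-Lipschitz. Also $|P_0|\le2\Lambda N$, so $A^p\in[\frac14,\frac34]$.

By \eqref{eq:pair}, $\E[h\mid\theta]=-b(\theta)\rho d^{-1/2}\sum_kw_kv_k$. Hence $\E[h]=0$ and
\[
4S=\E[\psi(\theta)]+\tfrac12-\delta\rho P+\mathcal E,\qquad \mathcal E=\E[\psi(\theta+h)-\psi(\theta)-\psi'(\theta)h].
\]
The gradient $\nabla\mathcal E=\E[(\psi'(\theta+h)-\psi'(\theta))\nabla h]$ is $CD$-Lipschitz. Its norm is at most $CD\rho\le\delta/(16\Lambda)$. The derivative bounds follow.

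Take $k$ from Lemma~\ref{lem:chain}(b), and let $x'\in X$ be $x$ with block $k$ replaced by $\rho\kappa_ku_k/\sqrt d$. This raises $z_k$ by at least $\kappa_k/4$, and $\|x'-x\|\le2\rho\kappa_k$. Therefore
\[
\langle-4\nabla S(x),x'-x\rangle\ge\frac{\delta\rho\kappa_k}{4\Lambda}-\frac{\delta\rho\kappa_k}{8\Lambda}\ge\frac{\delta}{16\Lambda}\|x'-x\| .
\]
Vectors in $\mathcal N_X(x)$ have nonpositive inner product with $x'-x$, and $S^{1/p-1}\ge1$. This proves the bound on $\res(x)$.
\end{proof}

The next lemma shows that the cost of the labels is paid at every leaf.

\begin{lemma}\label{lem:info}
Let the $u_k$ be independent and uniform, and let $\bar b\le\frac12$. The output of any algorithm that makes at most $Q$ calls satisfies
\begin{equation}\label{eq:info}
\Prob\big(v_{N'}(\hat x)\ge\tfrac14\big)\le N'(Q+1)e^{-d/128}+\frac{CQ\,\Xi}{Nd}
\end{equation}
with $\Xi=\bar b^2$. If the algorithm is $K$-pass and $K\bar b\le\frac12$, then \eqref{eq:info} also holds with $\Xi=K\I+(K-1)^2\bar b^4$.
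\end{lemma}
\begin{proof}
Fix the random seed of the algorithm.

\emph{An ideal run.} We maintain a current leaf $k$, initially the first, and disclose $u_1,\dots,u_{k-1}$. Evaluation calls are answered with $P_0$ and the weights computed at $(v_1,\dots,v_{k-1},0,\dots,0)$. By Lemma~\ref{lem:chain}(d), the answer is the true one if $v_j(x)<\frac14$ for all $j\ge k$. By (c) and (d), it is determined by $x$, the disclosed vectors, the type of the covariate, and at most one of its pairs. The index $j\le k$ of that pair is determined by $x$ and the disclosed vectors. We add the pair to the history, and we add the type at every call. Only covariates of type 1 matter below.

For covariate $i$, write $(a_{ij},\sigma_{ij})$ for its pairs and put $s_{ij}=\sigma_{ij}u_{j,a_{ij}}$. Let $\tilde M_i$ be the mean of $b$ under the law proportional to
\begin{equation}\label{eq:post}
\pi(d\theta)\prod_{\text{labels of }i}(1+\eta\theta)\prod_{j<k:\ \text{pair $j$ of $i$ disclosed}}\big(1+s_{ij}b(\theta)\big).
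\end{equation}
Every choice in the run, including the rule for advancing $k$ given below, is a function of the history. By \eqref{eq:pair}, the likelihood of the undisclosed vectors is therefore proportional to $\prod_i(1+\sigma_{ik}u_{k,a_{ik}}\tilde M_i)$, over the covariates whose $k$th pair is disclosed. Given the history, the later vectors are uniform, and the coordinates of $u_k$ are independent with means
\begin{equation}\label{eq:mu}
\mu_a=\tanh\Big(\sum_{i:\ a_{ik}=a}\sigma_{ik}\artanh\tilde M_i\Big),
\end{equation}
where the sum is over the same covariates. After a call that brings $\|\mu\|^2$ to $d/64$ or more, we declare the leaf \emph{completed} and advance to the next leaf. This resets $\mu$ to $0$. The run stops if the last leaf is completed.

\emph{Comparison with the true run.} Whenever a query or the output is chosen, $\|\mu\|<\sqrt d/8$. For $j\ge k$, the variable $v_j(x)$ then has conditional mean at most $\frac18$. It is a combination of independent signs whose squared coefficients sum to at most $1/d$. By Hoeffding's inequality, $v_j(x)\ge\frac14$ has conditional probability at most $e^{-d/128}$. Outside the union of these events, either all leaves are completed, or the two runs coincide and $v_{N'}(\hat x)<\frac14$.

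\emph{The cost of completion.} Let $\Delta\mu$ be the change caused by a call, before any reset. Since $\mu$ is a posterior mean, $\Delta\mu$ has conditional mean zero. Summing the increments of $\|\mu\|^2$ gives
\begin{equation}\label{eq:budget}
\frac{Nd}{64}\,\Prob(\text{all leaves are completed})\le\E\sum_{\text{calls}}\|\Delta\mu\|^2 .
\end{equation}
A call creates or changes at most one summand in one coordinate of \eqref{eq:mu}. The function $\artanh$ is $\frac43$-Lipschitz on $[-\frac12,\frac12]$. Hence $\|\Delta\mu\|\le3\bar b$, which proves the first claim.

Now let the algorithm be $K$-pass. Let $T_i$ be the final number of labels of covariate $i$, with $T_i=0$ for other types. Let $M_{i,n}$ be the posterior mean of $b$ computed from its first $n$ labels alone. When $i$ occurs in \eqref{eq:mu}, the last product in \eqref{eq:post} has at most $K-1$ factors. It lies in $[\frac12,2]$ and differs from $1$ by at most $C(K-1)\bar b$. Thus $|\tilde M_i-M_{i,n}|\le C(K-1)\bar b^2$, where $n$ is the current number of labels.

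Up to an error of this order, an evaluation of $i$ changes $\mu$ by at most $\frac43|M_{i,n}|$. A label changes it by at most $\frac43|M_{i,n}-M_{i,n-1}|$. Consequently,
\[
\sum_{\text{calls}}\|\Delta\mu\|^2\le CQ(K-1)^2\bar b^4+C\sum_iU_i,\qquad
U_i=K\max_{n\le T_i}M_{i,n}^2+\sum_{n=1}^{T_i}(M_{i,n}-M_{i,n-1})^2 .
\]
Fix $i$. Let $\Prob'$ be the law of the same run when the pairs of covariate $i$ are uniform and independent of everything else. On the history together with $u$ and $\theta_i$, the density $d\Prob/d\Prob'$ is a product of at most $K$ factors $1+s_{ij}b(\theta_i)$. It thus lies in $[\frac12,2]$.

Under $\Prob'$, condition on all randomness other than $\theta_i$ and its signs $\eta$. Then $T_i$ is a bounded stopping time for these signs, and $M_{i,n}$ is the martingale in the definition of the rate. Doob's inequality gives
\[
\E[U_i]\le2\E'[U_i]\le2(4K+1)\E'[M_{i,T_i}^2]\le2(4K+1)\I\,\E'[T_i]\le4(4K+1)\I\,\E[T_i].
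\]
Since $\sum_iT_i\le Q$, the second claim follows from \eqref{eq:budget}.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds]
Set $\delta=128p\Lambda\sqrt\epsilon/\lambda$, $d=\lceil C_1\log(1/\epsilon)\rceil$ and $\gamma=\delta\sqrt d$. Let $N$ be the largest power of two with $8\Lambda N\delta\rho\le1$. We choose $\Lambda$, $\rho$ and the prior below.

In each case, $N$ and $Q=\lfloor cNd/\Xi\rfloor$ are bounded by a power of $1/\epsilon$ that depends only on $p$. For large $C_1$ and small $c$, the right side of \eqref{eq:info} is then at most $\frac14$. An algorithm with worst-case expected cost at most $Q/4$ exceeds $Q$ calls with probability at most $\frac14$. Applying Lemma~\ref{lem:info} to its truncation, we get $v_{N'}(\hat x)<\frac14$ with probability at least $\frac12$. On this event Lemma~\ref{lem:instance} gives $\res(\hat x)^2\ge4\epsilon$. The algorithm thus fails to be $\epsilon$-accurate for some $u$, and the complexity is at least $cNd/\Xi$.

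\emph{Case $p\ge2$.} Use the path. We may take $D=p(p-1)$ and $\rho=c_0\delta/(D\Lambda)$, so \eqref{eq:cond} holds and $N\asymp\delta^{-2}$. All derivative bounds in Lemma~\ref{lem:instance} depend only on $p$. By Lemma~\ref{lem:embed}, the instance belongs to the class.

Lemma~\ref{lem:prior}(i) with $t=\frac12$ gives $\Xi=\bar b^2\asymp\gamma^2=d\delta^2$. Hence $\Q_\infty(\epsilon)\ge c\delta^{-4}\ge c\epsilon^{-2}$. This proves (b), and it proves (a) when $K\ge\log(1/\epsilon)$.

For $p=2$ and $K<\log(1/\epsilon)$, use Lemma~\ref{lem:prior}(ii) with $J=\lfloor\frac14\log_2(1/\gamma)\rfloor\asymp\log(1/\epsilon)$. Then $\bar b\le2\gamma^{3/4}$. For small $\epsilon$ we have $K\bar b\le\frac12$ and $K^2\bar b^4\le K\gamma^2/J$. We may therefore take $\Xi=CK\gamma^2/J$, and
\[
\Q_K(\epsilon)\ge\frac{cNdJ}{K\gamma^2}=\frac{cNJ}{K\delta^2}\ge\frac{c\log(1/\epsilon)}{K\epsilon^2}.
\]

\emph{Case $1<p<2$.} Use the tree, with
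\[
\Lambda=\log^4(1/\epsilon),\qquad\rho=(\Lambda\delta)^{1/\nu},\qquad t=\rho\,\Lambda^{3/(1-\nu)}.
\]
For small $\epsilon$ we have $\Lambda\ge CH^3$ and $2\rho\le t\le\frac12$. Use Lemma~\ref{lem:prior}(i) with $\bar b=2\gamma/(pt^\nu)\le2\sqrt d/\Lambda\le\frac12$. Here $D\le Ct^{\nu-1}$, so $D\rho\le C\rho^\nu\Lambda^{-3}=C\delta/\Lambda^2$ and \eqref{eq:cond} holds.

By Lemma~\ref{lem:instance}, $\nabla A$ and $\nabla S$ are bounded by $C\rho^\nu$, and $\nabla S$ is $C\rho^{\nu-1}$-Lipschitz. Thus
\[
\|\nabla S(x)-\nabla S(x')\|\le C\rho^\nu\min\{1,\|x-x'\|/\rho\}\le C\|x-x'\|^\nu,
\]
and the instance belongs to the class. For $K=1$ we may take $\Xi=t^2$. We conclude that
\[
\Q_1(\epsilon)\ge\frac{c}{\Lambda\delta\rho t^2}\ge\epsilon^{-(1+3/\nu)/2}\log^{-C}(1/\epsilon).
\]
Since $\nu=p-1$, this is (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}
By \cite[Lemma 1]{cailow} and Bernstein's theorem on the approximation of $|t|$, there is $c_1>0$ with the following property. For every even $k\ge2$, there are symmetric laws $\pi_\pm$ on $[-1,1]$ whose first $k$ moments agree and which satisfy $\int\theta_+\,d(\pi_+-\pi_-)\ge c_1/k$.

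Let $\gamma=C_2\sqrt\epsilon$ with $C_2$ large. Dilate these laws by $t=k\gamma/c_1$, where $k$ will be chosen so that $t\le\frac12$. Put $\pi=(\pi_++\pi_-)/2$ and $b=d(\pi_+-\pi_-)/(2\,d\pi)$. After scaling $b$ down if necessary, this marked prior has gap $\gamma$, and $\E_\pi[b\theta^j]=0$ for $j\le k$.

For $u\in\{-1,1\}$, let $\sigma$ be a sign with conditional mean $ub(\theta)$. Apply Lemma~\ref{lem:embed} on $X=\R$ with
\[
\rho=\gamma/4,\qquad h=\rho\sigma\sin(x/\rho),\qquad A^2=\tfrac12+\gamma\rho\cos(x/\rho).
\]
As in Lemma~\ref{lem:instance}, $4S'(x)=\gamma(u\cos(x/\rho)-\sin(x/\rho))+\mathcal E'(x)$, where $|\mathcal E'|\le2\rho$ and $\mathcal E'$ has an absolute Lipschitz constant. Both instances belong to the class. At every $x$, one of them has $|4S'(x)|\ge\gamma/2$, and hence $\res(x)\ge\lambda\gamma/16$. For large $C_2$, the two outputs of an $\epsilon$-accurate algorithm therefore cannot be coupled to agree with probability $\frac14$ or more.

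With any number of passes, a covariate reveals at most its type, the vector $(\sigma,\eta_1,\dots,\eta_m)$ and some irrelevant fair signs. Relative to fair signs, this vector has density $\int(1+u\sigma b)\prod_{n\le m}(1+\theta\eta_n)\,d\pi$. Products of distinct fair signs are orthonormal. By the Cauchy--Schwarz inequality, the squared total variation distance between the two laws is at most
\begin{equation}\label{eq:tv}
\sum_{j>k}\binom mj\big(\E_\pi[b\theta^j]\big)^2\le\sum_{k<j\le m}\Big(\frac{emt^2}k\Big)^j .
\end{equation}

If $m\le c_1/(4\gamma)$, take $k=2m$. Then $t\le\frac12$ and \eqref{eq:tv} vanishes. The two outputs have the same law, which proves the first claim.

Otherwise, let $k$ be the largest even integer not exceeding $c_1^2/(4em\gamma^2)$. If $k=0$, the second claim follows from Theorem~\ref{thm:main}. If $k\ge2$, then $t\le\frac12$ and \eqref{eq:tv} is at most $4^{-k}$. An algorithm of expected cost $Q$ makes at most $4Q$ calls with probability at least $\frac34$. Coupling the covariates in order of first use makes the outputs agree with probability at least $\frac34-4Q2^{-k}$. Thus $Q\ge2^k/8\ge c\exp(c/(m\epsilon))$. \qed

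\section{Conclusion}
For the covariate-shift problem that motivates \cite{source}, the rate $\epsilon^{-2}\log(1/\epsilon)$ is optimal in our black-box model among algorithms with a bounded number of passes. Attaining it requires nearly $1/\epsilon$ labels at some covariates. The logarithm disappears for every order above two, and the one-pass exponent grows for every order below two. We have not determined whether an unbounded number of passes removes the logarithm at $p=2$, or whether uniformly smooth individual features lower the one-pass complexity. The logarithmic gap for $p<2$ also remains.

\appendix
\section{The joint objective can reject the regression function}\label{sec:example}
Let $Z$ be a fair sign and $Y=1+Z\xi$. Here $\xi$ is independent of $Z$ and equals $2$ with probability $\frac13$ and $-1$ otherwise. Take $\phi(x;Z)=1+xZ$ on $X=[-1,1]$, so that $\beta^*(x)=1/(1+x^2)$. At $x=0$ the prediction is $\E[Y\mid Z]=1$. It minimizes the conditional risk at each covariate, and so it is optimal under every covariate shift.

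Near $x=0$ we have $\ell=(\xi-x)^2+O(x^2)$ and $\E[\ell]=2+O(x^2)$. The joint objective of order two is therefore
\[
\E[\ell]+\lambda\big(\E[(\ell-\E[\ell])_+^2]\big)^{1/2}=2+\frac{\lambda(2-4x)}{\sqrt3}+O(x^2).
\]
Its derivative at $0$ is $-4\lambda/\sqrt3$, so its stationary points are bounded away from $0$.

\end{document}
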